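\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,left=2.5cm,right=2.5cm,top=2cm,bottom=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\noindent\textit{#1~~}}{\nolinebreak[4]\hfill$\blacksquare$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}

\title{Finite classical counterparts of two-player\\ Eisert-Wilkens-Lewenstein quantum games}
\author{Claude}
\date{Autonomous unpublished manuscript}

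\begin{document}
\maketitle

\begin{abstract}
Two-player Eisert-Wilkens-Lewenstein schemes for $m\times n$ games are considered, with all unitary strategies allowed and with any gate that embeds the classical strategies. They are compared with classical games that have finitely many actions and an arbitrary correlation device, both chosen independently of the payoffs. The schemes are shown to form three classes. A scheme without entanglement is equivalent to the classical game. If the scheme is entangled and one player has two classical strategies, a single finite classical game reproduces all its outcome probabilities exactly, but none is strategically equivalent to it. If it is entangled and both players have at least three strategies, even the outcome probabilities cannot be reproduced exactly. For $d\times d$ schemes of full Schmidt rank, strategic equivalence up to an error $\eps$ is proved to require of order $\eps^{-(d^2-1)/2}$ actions. This order is attained by adding finitely many unitary strategies to the classical game. For the standard $2\times2$ scheme it is attained by extensions invariant under isomorphic transformations of the input game.
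\end{abstract}

\section{Introduction}
The Eisert-Wilkens-Lewenstein (EWL) scheme \cite{ewl} turns a classical game into a game whose strategies are unitary operations on an entangled state. Its conclusions depend strongly on which operations are admitted \cite{bh,fr16}. A common approach is to admit only finitely many, so that the quantum game becomes a larger bimatrix. Frąckiewicz and Szopa \cite{fs}, and Frąckiewicz, Gorczyca-Goraj and Szopa \cite{fgs}, studied such extensions with three and four strategies. They call an extension permissible if isomorphic input games lead to isomorphic output games. Equilibria of these extensions were examined in \cite{fggns}. It is remarked in \cite{fgs} that players could use the added strategies without noticing their quantum origin.

This remark touches an old dispute: is an EWL game anything more than a classical game with extra moves? Van Enk and Pike \cite{vep} argued that a $3\times3$ bimatrix captures the essence of the quantum Prisoner's Dilemma. Frąckiewicz \cite{fr20} replied with examples in which such bimatrices have equilibria that disappear when further unitary strategies are admitted. These examples rule out particular classical games, but not a larger or better designed one. Moreover, the quantum players receive a correlated resource, so a fair comparison should grant the classical players a correlation device in the sense of Aumann \cite{aumann}. With such a device, two actions can already generate a continuum of strategies, none of which is a mixture of the others.

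The aim of this work is to settle the question for all two-player EWL schemes with unrestricted unitary strategies. Like the scheme itself, its classical counterpart has to be fixed before the payoffs are known. We distinguish two requirements. A classical game \emph{contains} the scheme if every unitary strategy can be imitated in it. It is \emph{equivalent} to the scheme if, in addition, it offers the players no further options. We prove that a finite equivalent game exists only when the initial state is a product state. A finite containing game exists exactly when the state is a product state or one player has two classical strategies. In particular, one permissible bimatrix with a public lottery contains every extension of the standard $2\times2$ scheme, whereas no finite game contains an entangled $3\times3$ scheme.

We also measure how far from equivalence a finite game must be. For an entangled $2\times2$ scheme the smallest error achievable with $N$ actions has order $N^{-2/3}$. For the standard gates, permissible finite extensions reach this order without any device. Up to a constant factor, they are therefore the best possible finite classical substitutes for the quantum game.

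The closest earlier results concern classical simulation of quantum communication. Two bits and shared randomness replace a transmitted qubit \cite{tb,rtq}. De Gois, Santos and Vieira \cite{gsv} recently proved that finitely many bits replace a qutrit, but not a system of dimension four. There the sender may prepare any state and the receiver may choose any measurement. In an EWL scheme both players are confined to local unitary operations, and the referee knows neither choice. The threshold turns out to be different: the $2\times2$ scheme lives in dimension four and can nevertheless be reproduced. We use two ideas of \cite{gsv}, namely threshold tests on a shared random vector and an argument based on a vanishing second derivative. Their version of the latter rests on the symmetry of projective space, which a general scheme lacks, and we replace that symmetry by a local rank condition. Strategic equivalence is not a simulation question, and our bound on it uses a separate argument from convex geometry.

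Section 2 gives the definitions and states the two main theorems. In Section 3 we derive three criteria: a sufficient condition for containment, an obstruction to containment and an obstruction to equivalence. In Section 4 they are applied to the three classes of schemes.

\section{Preliminaries}
\subsection{Classical game theory}
We consider $m\times n$ bimatrix games $\Gamma=(\Delta_{ab})$, where $2\le m\le n$ and $\Delta_{ab}\in\R^2$. The pairs $ab$, with $0\le a<m$ and $0\le b<n$, are called outcomes.

\begin{definition}
A game form is a triple $(S_1,S_2,p)$, where $S_1,S_2$ are sets of strategies and $p(\cdot|s_1,s_2)$ is a probability distribution on outcomes. It turns a bimatrix $\Gamma$ into the game with payoffs $\sum_{ab}p(ab|s_1,s_2)\Delta_{ab}$.
\end{definition}
A mixed strategy is a finitely supported lottery, and $p$ is extended to mixed strategies bilinearly.

\begin{definition}
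A mediated game with $N<\infty$ actions consists of
\begin{enumerate}
\item[(i)] a probability space $(\Omega,\mathcal F,P)$;
\item[(ii)] $\sigma$-fields $\mathcal F_1,\mathcal F_2\subset\mathcal F$, describing the signals seen by the two players;
\item[(iii)] a measurable rule assigning an outcome $o(\omega,i,j)$ to $\omega\in\Omega$ and actions $i,j\in\{1,\dots,N\}$.
\end{enumerate}
A strategy of a player is a random probability vector on the actions, measurable with respect to that player's $\sigma$-field. Strategies $\kappa,\kappa'$ produce the distribution
\begin{equation}\label{q}
q(ab|\kappa,\kappa')=\E\sum_{i,j}\kappa_i\,\kappa'_j\,\mathbf 1[o(\cdot,i,j)=ab].
\end{equation}
The signal is public if $\mathcal F_1=\mathcal F_2=\mathcal F$.
\end{definition}
A game form with finitely many strategies, played with mixed strategies, is a mediated game with trivial $\mathcal F_1$ and $\mathcal F_2$. Action sets of different sizes are made equal by repeating an action.

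\begin{definition}
Let a game form $(S_1,S_2,p)$ and a mediated game be given.
\begin{enumerate}
\item[(i)] The mediated game contains the form if there are maps $s_1\mapsto\kappa$ and $s_2\mapsto\kappa'$ such that $q(\cdot|\kappa,\kappa')=p(\cdot|s_1,s_2)$ for all $s_1,s_2$.
\item[(ii)] The two are $\eps$-equivalent if, for each player, there is a relation between mixed strategies of the form and strategies of the mediated game with the following properties. Every strategy on either side is related to some strategy on the other side, and related profiles give each outcome probabilities that differ by at most $\eps$. For $\eps=0$ we say that they are equivalent.
\end{enumerate}
\end{definition}
Equivalence means that, once payoff equivalent strategies are identified, the two games are strongly isomorphic for all bimatrices at once. If the payoffs lie in $[0,1]$, then $\eps$-equivalence carries Nash equilibria of either game to $2mn\eps$-equilibria of the other.

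\begin{example}\label{disc}
Player 1 sees a uniformly random point $(\omega_1,\omega_2)$ of the unit circle and chooses a sign $\sigma$. Player 2 sees nothing and chooses $j\in\{1,2\}$. The outcome is $00$ with probability $(1+\sigma\omega_j)/2$ and $11$ otherwise. Up to payoff equivalence, a strategy of player 1 is the vector $\E[\sigma\omega]$, and these vectors fill a disc of radius $2/\pi$. Thus two actions with a device can do what no finite bimatrix does without one.
\end{example}

\subsection{Eisert-Wilkens-Lewenstein quantum game scheme}
We use the scheme with a general gate, as in \cite{bl}.
\begin{definition}
Let $J$ be a unitary operator on $\C^m\otimes\C^n$. The EWL scheme is the game form $(\U(m),\U(n),p)$ with
\begin{equation}\label{p}
p(ab|U,V)=|\langle ab|J^\dagger(U\otimes V)J|00\rangle|^2 .
\end{equation}
It is required to embed the classical strategies: there are unitaries $U^{(a)}$, $V^{(b)}$ with $p(ab|U^{(a)},V^{(b)})=1$ for all $a,b$. A finite extension is the restriction of the scheme to finite strategy sets that include these unitaries.
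\end{definition}
Global phases do not affect (\ref{p}), so special unitary groups give the same scheme. Let
\[
J|00\rangle=\sum_{j=1}^r\lambda_j|\xi_j\rangle\otimes|\eta_j\rangle,\qquad \lambda_j>0,
\]
be the Schmidt decomposition of the initial state. We call $r$ the Schmidt rank of the scheme, and the scheme is entangled if $r\ge2$. Write $U,V$ in orthonormal bases that extend $(\xi_j)$ and $(\eta_j)$, and let $\hat U,\hat V$ be their upper left $r\times r$ corners. Then
\begin{equation}\label{p00}
p(00|U,V)=|B(\hat U,\hat V)|^2,\qquad B(x,y)=\sum_{j,k=1}^r\lambda_j\lambda_kx_{jk}y_{jk}.
\end{equation}

\begin{example}
The standard $2\times2$ schemes use $J_\gamma=\cos\frac\gamma2\,I\otimes I+i\sin\frac\gamma2\,\sigma_x\otimes\sigma_x$, where $0\le\gamma\le\frac\pi2$, and the classical strategies $I$ and $i\sigma_x$. They are entangled for $\gamma>0$, and \cite{fs,fgs} treat $\gamma=\frac\pi2$. Since $J_\gamma$ commutes with $\sigma_x\otimes I$ and $I\otimes\sigma_x$,
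\begin{equation}\label{flip}
p(a+\alpha,b+\beta\,|\,\sigma_x^\alpha U,\sigma_x^\beta V)=p(a,b\,|\,U,V),\qquad \alpha,\beta\in\mathbb Z_2 .
\end{equation}
Hence a finite extension is permissible if its strategy sets, taken modulo phases, are closed under $U\mapsto\sigma_xU$. Up to a phase, this is the map used in the criterion of \cite{fgs}.
\end{example}

\begin{example}
Let $X,Z$ be the shift and clock matrices in dimension $d$. The gate defined by $J|ab\rangle=d^{-1/2}\sum_jX^a|j\rangle\otimes Z^b|j\rangle$ gives a $d\times d$ scheme of Schmidt rank $d$, with classical strategies $X^a$ and $Z^b$.
\end{example}

We can now state the main results. They are proved in Section~\ref{classes}.

\begin{theorem}\label{main}
Consider an $m\times n$ EWL scheme of Schmidt rank $r$, where $2\le m\le n$.
\begin{enumerate}
\item[(A)] If $r=1$, the scheme is equivalent to the classical game played with mixed strategies.
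\item[(B)] If $r\ge2$ and $m=2$, the scheme is contained in a mediated game with a public signal, and this mediated game depends only on $n$. The scheme is not equivalent to any mediated game.
\item[(C)] If $r\ge2$ and $m\ge3$, then for every $N$ some finite extension is contained in no mediated game with $N$ actions. In particular, no mediated game contains the scheme or is equivalent to it.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{rate}
For every EWL scheme of Schmidt rank $r\ge2$ there is $c>0$ such that any $\eps$-equivalent mediated game with $N$ actions satisfies
\begin{equation}\label{lower}
\eps\ge c\,N^{-2/(r^2-1)} .
\end{equation}
If $m=n=r$, the bound is sharp: for $0<\eps<1$ some finite extension with $O(\eps^{-(r^2-1)/2})$ strategies per player is $\eps$-equivalent to the scheme. For the gates $J_\gamma$ this extension can be chosen permissible.
\end{theorem}

\section{Determining the criteria for containment and equivalence}
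\subsection{A sufficient condition for containment}
In this subsection the strategy sets $\cX,\cY$ and the finite set of outcomes are arbitrary. A form is called \emph{playable} if it is contained in a mediated game with a public signal. All coins tossed by the players or by the referee can be included in $\omega$, so the actions may be taken to be deterministic given $\omega$. A function on $\cX\times\cY$ is playable if it is the probability of success in a playable form with two outcomes.

We use two closure properties. First, finitely many playable forms can be run independently, with tuples as actions, and the referee can combine their outcomes. So products and averages of playable functions are playable, and so is $1-f$ for playable $f$. Second, suppose that $\cX$ and $\cY$ are split into finitely many cells, and a form is playable on each product of cells. Then it is playable. Indeed, each player names the cell of the chosen strategy and submits an action for every product involving that cell.

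A function $t$ on $\cX\times\cY$ has \emph{finite rank} if it is a finite sum of products $f(x)g(y)$ of bounded real functions. The next lemma is in the spirit of the simulation of analytic functions of a coin bias \cite{np}.

\begin{lemma}\label{analytic}
Let $t_1,\dots,t_k$ have finite rank, and let $t=(t_1,\dots,t_k)$ take values in a compact set $Q\subset\R^k$. If $H$ is real analytic near $Q$ and $0<H<1$ on $Q$, then $H(t)$ is playable.
\end{lemma}
\begin{proof}
Let $\|e\|_*$ be the infimum of $w=\sum_\nu w_\nu$ over countable representations $e=\sum_\nu w_\nu f_\nu(x)g_\nu(y)$ with $w_\nu>0$ and $|f_\nu|,|g_\nu|\le1$. This quantity is countably subadditive and submultiplicative.

Let $h$ be a constant and $\|e\|_*<\min(h,1-h)$. Then $h+e$ is playable. To see this, take a representation with $w<\min(h,1-h)$. The signal selects $\nu$ with probability $w_\nu/w$. The players submit independent signs $\sigma,\sigma'$ with means $f_\nu(x)$ and $g_\nu(y)$, and the referee declares success with probability $h+w\sigma\sigma'$.

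Now split $\cX$ and $\cY$ into finitely many cells on which all the factors occurring in $t_1,\dots,t_k$ vary by at most $\delta$. On a product of cells, let $t^0\in Q$ be one of the values of $t$. There $\|t_l-t_l^0\|_*=O(\delta)$. The Taylor coefficients of $H$ obey Cauchy estimates uniformly on $Q$, so expanding at $t^0$ gives $\|H(t)-H(t^0)\|_*=O(\delta)$ for small $\delta$. Since $H$ is bounded away from $0$ and $1$ on $Q$, a small enough $\delta$ makes $H(t)$ playable on every product of cells.
\end{proof}

Lemma~\ref{analytic} does not cover probabilities that vanish somewhere. The following criterion shows that it is enough to obtain them up to a constant factor.

\begin{proposition}\label{suff}
Let the outcome probabilities $p_1,\dots,p_k$ of a form have finite rank. If there is $c\in(0,1]$ such that every function $cp_l$ is playable, then the form is playable.
\end{proposition}
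\begin{proof}
After passing to a product of sufficiently small cells and renumbering the outcomes, we may assume $p_k\ge1/(2k)$ everywhere. Let $Q$ be the set of probability vectors $t$ with $t_k\ge1/(2k)$. It suffices to show that
\[
g_l=\frac{p_l}{p_l+\dots+p_k},\qquad l<k,
\]
are playable. The referee then runs these $k-1$ experiments and selects the first successful index, or $k$ if all fail.

For an integer $M\ge1$ we have
\[
g_l=\bigl(1-(1-cp_l)^M\bigr)H(p_1,\dots,p_k),\qquad
H(t)=\Bigl(c\,(t_l+\dots+t_k)\sum_{j=0}^{M-1}(1-ct_l)^j\Bigr)^{-1}.
\]
The first factor is playable, and $H$ is analytic and positive near $Q$. The inequality $(1-s)^M\le1/(1+Ms)$ for $s\in[0,1]$ gives, on $Q$,
\[
H(t)\le\frac{t_l+1/(cM)}{t_l+\dots+t_k}\le1-\frac1{2k}+\frac{2k}{cM}.
\]
For $M>4k^2/c$ this is less than $1$, and Lemma~\ref{analytic} applies to the second factor.
\end{proof}

\subsection{An obstruction to containment}
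By (\ref{q}), an outcome probability in a mediated game is a mixture of products of nonnegative functions, with total weight at most $N^2$. We show that such a mixture cannot vanish to exactly second order along a sufficiently curved set. For the squared inner product on $\C^4$ this was discovered in \cite{gsv}, and the final step below follows their argument.

Two standard facts are needed. The first is H\"ormander's estimate (\cite{hor}, see also \cite[Ch.~IX, \S1]{stein}). If $\Phi$ is smooth and real, $\chi\in C_c^\infty(\R^k\times\R^k)$, and $\det\partial_x\partial_y\Phi\ne0$ on the support of $\chi$, then
\begin{equation}\label{hormander}
\Bigl|\iint e^{i\tau\Phi(x,y)}\chi(x,y)f(x)g(y)\,dx\,dy\Bigr|\le C\tau^{-k/2}\|f\|_2\|g\|_2,\qquad\tau\ge1 .
\end{equation}
The constant is locally uniform when $\Phi$ and $\chi$ depend smoothly on parameters. The second fact is that the weak gradient of a function in the Sobolev space $H^1$ vanishes almost everywhere on the zero set of the function \cite[Lemma~7.7]{gt}.

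\begin{proposition}\label{obstr}
Let $B=(B_1,B_2)$ be a smooth map from a neighbourhood of $(x_0,y_0)\in\R^{d_1}\times\R^{d_2}$ to $\R^2$. Assume that at $(x_0,y_0)$
\begin{enumerate}
\item[(i)] $B=0$, and both partial differentials $d_xB$ and $d_yB$ are onto;
\item[(ii)] the matrix $\partial_x\partial_y(\zeta\cdot B)$ has rank at least $8$ for every nonzero $\zeta\in\R^2$.
\end{enumerate}
Then for every $K>0$ there is a finite product set on which $|B|^2/K$ is not a convex combination of functions $f(x)g(y)$ with $0\le f,g\le1$.
\end{proposition}
\begin{proof}
Choose small closed balls $\cX,\cY$ around $x_0,y_0$ such that both differentials are onto on $\cX\times\cY$. By compactness we can also cover the circle of directions $\zeta/|\zeta|$ by finitely many closed arcs, for each of which one $8\times8$ minor of the matrix in (ii) has no zero on $\cX\times\cY$. A cutoff will mean a smooth real function supported in the interior of $\cX\times\cY$. For a cutoff $\chi$ and $f,g\in L^2$, let $F^\chi_{f,g}$ be the image under $B$ of the measure $\chi(x,y)f(x)g(y)\,dx\,dy$.

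\emph{Step 1. The measure $F=F^\chi_{f,g}$ has a density of class $C^2$, and}
\begin{equation}\label{C2}
\|F^\chi_{f,g}\|_{C^2}\le C_\chi\|f\|_2\|g\|_2 .
\end{equation}
Its Fourier transform is $\widehat F(\zeta)=\iint e^{-i\zeta\cdot B}\chi fg$. Let $|\zeta|\ge1$. We apply (\ref{hormander}) in the variables of a nonvanishing minor, and the Cauchy--Schwarz inequality in the remaining variables. This gives $|\widehat F(\zeta)|\le C|\zeta|^{-4}\|f\|_2\|g\|_2$.

Let $f_\zeta,g_\zeta$ be the parts of $f,g$ with frequencies in the annulus $|\zeta|/L\le|\xi|\le L|\zeta|$. The length of $\nabla_x(\zeta\cdot B)$ is comparable to $|\zeta|$. So for a large fixed $L$, any $M$, and $\xi$ outside the annulus, integration by parts yields
\[
\int e^{i\xi\cdot x-i\zeta\cdot B}\chi\,dx=O\bigl((|\xi|+|\zeta|)^{-M}\bigr)
\]
uniformly in $y$. The same holds with $x$ and $y$ exchanged. Replacing $f$ by $f_\zeta$ and then $g$ by $g_\zeta$, we obtain
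\[
|\widehat F(\zeta)|\le C|\zeta|^{-4}\|f_\zeta\|_2\|g_\zeta\|_2+C|\zeta|^{-5}\|f\|_2\|g\|_2 .
\]
By Plancherel's theorem, $\int_{\R^2}|\zeta|^{-2}\|f_\zeta\|_2^2\,d\zeta=4\pi\log L\,\|f\|_2^2$, and likewise for $g$. Hence $\int(1+|\zeta|^2)|\widehat F(\zeta)|\,d\zeta\le C\|f\|_2\|g\|_2$, which proves (\ref{C2}).

\emph{Step 2. Let $\chi,\chi'\ge0$ be cutoffs with $\chi'=1$ on the support of $\chi$, and let $f,g\ge0$. If $F^{\chi'}_{f,g}(0)=0$, then $F^\chi_{f,g}$ and its derivatives of order one and two vanish at $0$.}

By (\ref{C2}) there is $R_\chi g\in L^2$ such that $F^\chi_{f,g}(0)=\int f\,R_\chi g$ for all $f\in L^2$. For smooth $f$ and any cutoff, integration by parts in $x_j$ gives
\begin{equation}\label{parts}
F^\chi_{\partial_jf,g}+F^{\partial_j\chi}_{f,g}=\sum_{l=1}^2\frac{\partial}{\partial z_l}F^{\chi\,\partial_jB_l}_{f,g},
\end{equation}
where $\partial_j=\partial/\partial x_j$ and $z$ is the variable in $\R^2$. Using (\ref{parts}) at most twice, and then (\ref{C2}), we get $|F^\chi_{\partial^\alpha f,g}(0)|\le C\|f\|_2\|g\|_2$ for $|\alpha|\le2$. Thus $R_\chi g\in H^2$ for every cutoff.

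Since $d_xB$ is onto, there are smooth functions $v_{jk}$ with $\sum_jv_{jk}\partial_jB_l=\delta_{kl}$. Apply (\ref{parts}) to the cutoffs $\chi v_{jk}$ and sum over $j$. The right side becomes $\partial F^\chi_{f,g}/\partial z_k$. Iterating, we find for each $|\beta|\le2$ cutoffs $\chi_\alpha$, supported in the support of $\chi$, such that
\begin{equation}\label{deriv}
\partial^\beta F^\chi_{f,g}(0)=\sum_{|\alpha|\le2}\int f\,\partial^\alpha(R_{\chi_\alpha}g).
\end{equation}
By continuity, (\ref{deriv}) holds for all $f\in L^2$.

A nonnegative cutoff gives an operator $R$ that preserves nonnegativity. Since $|\chi_\alpha|\le C\chi'$, it follows that $|R_{\chi_\alpha}g|\le CR_{\chi'}g$. The assumption $\int f\,R_{\chi'}g=0$ therefore forces $R_{\chi_\alpha}g=0$ almost everywhere on $\{f>0\}$. By the Sobolev fact, used twice, its first and second derivatives also vanish almost everywhere on this set. So (\ref{deriv}) equals zero.

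\emph{Step 3.} Suppose that the conclusion fails for some $K$. The set of pairs $(f,g)\in L^2(\cX)\times L^2(\cY)$ with $0\le f,g\le1$ is compact and metrizable in the weak topology. Take the assumed convex combinations on finer and finer nets, and extend their factors to step functions. This gives probability measures on the set of pairs under which the mean of $f(x)g(y)$ tends uniformly to $|B|^2/K$. Let $\mu$ be a weak limit point of these measures.

For continuous $\phi$, the integral $\iint\phi fg$ is a continuous function of the pair, since $\phi$ is a uniform limit of sums of products. Hence $K\int(\iint\phi fg)\,d\mu=\iint\phi|B|^2$. Take for $\phi$ the product of a cutoff $\chi$ and a continuous function of $B$. In view of (\ref{C2}), we obtain
\begin{equation}\label{mixture}
K\int F^\chi_{f,g}(z)\,d\mu(f,g)=|z|^2F^\chi_{1,1}(z)\qquad\text{for all }z\in\R^2 .
\end{equation}
Fix $\chi,\chi'$ as in Step 2 with $\chi(x_0,y_0)>0$. Equation (\ref{mixture}) for $\chi'$ at $z=0$ shows that $F^{\chi'}_{f,g}(0)=0$ for $\mu$-almost all pairs. For these pairs $F^\chi_{f,g}(z)/|z|^2$ is uniformly bounded and tends to $0$ as $z\to0$, by Steps 1 and 2. Dominated convergence in (\ref{mixture}) gives $F^\chi_{1,1}(0)=0$. This is impossible, because $B$ is a submersion, $B(x_0,y_0)=0$ and $\chi(x_0,y_0)>0$.
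\end{proof}

\subsection{An obstruction to equivalence}
Given the signal, a player with $N$ actions chooses a point of a polytope with at most $N$ vertices. The whole strategy set is an average of such polytopes. By Example~\ref{disc}, an average of segments can be a disc. We show that averaging does not help to produce the set of mixed unitary strategies. This is a quantitative form of indecomposability under Minkowski addition \cite{schneider}. The gluing of quadratic forms in Step 2 below is reminiscent of the reduction to small subspaces in Gleason's theorem \cite{gleason}.

Let $r\ge2$, and let $\mathcal H$ be the space of complex $r\times r$ matrices with the inner product $\langle y,z\rangle=\mathrm{tr}(y^\dagger z)/r$. Unitary matrices are unit vectors of $\mathcal H$. We write $\rho_z=|z\rangle\langle z|$ and $C[z]=\langle z,Cz\rangle$, and $\Tr$ denotes the trace of an operator on $\mathcal H$.

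\begin{proposition}\label{convex}
Let $\mathcal K$ be a set of positive semidefinite operators on $\mathcal H$ of trace at most $1$ that contains $\rho_u$ for all $u\in\U(r)$. Let $C_1,\dots,C_N$ be bounded random Hermitian operators on $\mathcal H$ such that
\begin{equation}\label{support}
\Bigl|\,\E\max_i\Tr(MC_i)-\sup_{\rho\in\mathcal K}\Tr(M\rho)\Bigr|\le\eps
\end{equation}
for all Hermitian $M$ with operator norm at most $1$. Then $\eps\ge c_rN^{-2/(r^2-1)}$, where $c_r>0$ depends only on $r$.
\end{proposition}
\begin{proof}
All constants depend only on $r$, and all vectors of $\mathcal H$ below are deterministic and of bounded length. For random variables we write $Y\approx Y'$ if $\E|Y-Y'|=O(\eps)$. Put
\[
t=\max_i\Tr C_i,\qquad \ell(z)=\min_iC_i[z].
\]
For $u\in\U(r)$, let $C^u$ be the first operator $C_i$ that maximizes $C_i[u]$.

\emph{Step 1.} Every $z\in\mathcal H$ is orthogonal to a unitary matrix. Indeed, if $z=W\Sigma W'$ is a singular value decomposition, take $WPW'$ with $P$ a cyclic permutation matrix. So (\ref{support}), for $M=I$, $M=\rho_u$ and $M=-\rho_z$, gives
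\begin{equation}\label{three}
\E t\le1+\eps,\qquad \E C^u[u]\ge1-\eps,\qquad|\E\ell(z)|\le\eps\quad\text{for unit }z .
\end{equation}
For an orthonormal basis $u,z_2,\dots,z_{r^2}$ of $\mathcal H$,
\[
(t-\Tr C^u)+\sum_{j\ge2}\bigl(C^u[z_j]-\ell(z_j)\bigr)=t-C^u[u]-\sum_{j\ge2}\ell(z_j).
\]
Every bracket on the left is nonnegative, and the right side has mean at most $(r^2+1)\eps$. Therefore
\begin{equation}\label{opt}
\Tr C^u\approx t,\qquad C^u[z]\approx\ell(z)\quad\text{whenever }z\perp u .
\end{equation}

\emph{Step 2.} We show that $\ell$ is close to a single Hermitian form. Fix an orthonormal basis $e_1,\dots,e_{r^2}$ of $\mathcal H$ made of unitary matrices, for instance products of powers of the shift and clock matrices. Define a random Hermitian operator $A$ by
\[
\langle e_j,Ae_k\rangle=\langle e_j,C^{e_l}e_k\rangle,\qquad l=\text{the least index outside }\{j,k\}.
\]
By (\ref{opt}) and polarization, any other $l\notin\{j,k\}$ gives the same entry up to $\approx$. Consequently, if some coordinate $z_l$ of $z$ vanishes, then $A[z]\approx C^{e_l}[z]\approx\ell(z)$.

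Let $u\in\U(r)$, let $u_h$ be a coordinate of $u$ of the largest modulus, and put $D^u=C^u-A$. The vectors $f_j=e_j-(\bar u_j/\bar u_h)e_h$, $j\ne h$, are orthogonal to $u$, and every $y\perp u$ equals $\sum_{j\ne h}y_jf_j$. A combination $z$ of two vectors $f_j$ has at most three nonzero coordinates. Since $r^2\ge4$, it has a zero coordinate, and so $C^u[z]\approx\ell(z)\approx A[z]$. Polarization now gives
\begin{equation}\label{perp}
\langle y,D^uy'\rangle\approx0\qquad\text{for }y,y'\perp u .
\end{equation}
As every $z$ is orthogonal to some unitary matrix, (\ref{opt}) and (\ref{perp}) imply
\begin{equation}\label{glued}
A[z]\approx\ell(z)\qquad\text{for all }z .
\end{equation}

\emph{Step 3.} Let $\tau=t-\Tr A$, which does not depend on $u$. By (\ref{opt}) and (\ref{perp}), $D^u[u]\approx\Tr D^u\approx\tau$. Together with (\ref{three}) and (\ref{glued}), this yields $\E\tau\ge1-O(\eps)$. For a unit vector $y\perp u$ and $0<s\le1$, the definition of $\ell$ gives
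\[
s^2D^u[u]\pm2s\re\langle y,D^uu\rangle+D^u[y]=D^u[su\pm y]\ \ge\ \ell(su\pm y)-A[su\pm y]\approx0 .
\]
Hence $\E|\re\langle y,D^uu\rangle|\le\frac s2\E|\tau|+O(\eps/s)$, and the same holds for $iy$. All blocks of $D^u$ are now estimated, so for a constant $K\ge1$,
\begin{equation}\label{close}
\E\|D^u-\tau\rho_u\|\le K\bigl(s\,\E|\tau|+\eps/s\bigr).
\end{equation}

\emph{Step 4.} The operators $\rho_u$ form a compact smooth manifold of dimension $k=r^2-1$. For a Haar distributed $u$, the operator $\rho_u$ lies in any given ball of radius $\delta$ with probability $O(\delta^k)$. For fixed $\omega$, the operator $D^u$ takes at most $N$ values as $u$ varies. It follows that
\[
\int\|D^u-\tau\rho_u\|\,du\ge c\,|\tau|N^{-1/k}
\]
for a constant $c\in(0,1]$. Average (\ref{close}) over $u$ and take $s=cN^{-1/k}/(2K)$. The two bounds give $s^2\,\E|\tau|\le\eps$. Since $\E|\tau|\ge1-O(\eps)$ and $s\le1$, we conclude that $s^2=O(\eps)$.
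\end{proof}

\section{Three classes of two-player EWL schemes}\label{classes}
Before turning to the individual classes we prove Theorem~\ref{rate}, which applies to both entangled classes.

\medskip
\begin{proof}[Proof of Theorem~\ref{rate}]
Let $\mathcal K$ be the convex hull and $\mathcal E$ the real span of the operators $\rho_{\hat U}$, $U\in\U(m)$. Corners of unitary matrices are contractions and include all of $\U(r)$, so $\mathcal K$ is as in Proposition~\ref{convex}. Let $G$ be the positive definite operator on $\mathcal H$ given by $(Gz)_{jk}=r\lambda_j\lambda_kz_{jk}$. Choose $W_1,\dots,W_L\in\U(m)$ such that the operators $\rho_l=\rho_{\hat W_l}$ form a basis of $\mathcal E$. Since $m\le n$, player 2 has the strategies $V_l=\overline{W_l}\oplus I$, and by (\ref{p00})
\[
p(00|U,V_l)=\Tr(\rho_l\,G\rho_{\hat U}G).
\]
The expression $\Tr(\rho G\rho'G)$ is an inner product on Hermitian operators. Hence the map $T\colon\mathcal E\to\R^L$, $T\rho=(\Tr(\rho_lG\rho G))_l$, is a linear isomorphism.

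Consider an $\eps$-equivalent mediated game, and let $\kappa^l$ be a strategy of player 2 related to $V_l$. For each action $i$ of player 1 define
\begin{equation}\label{Ci}
C_i=T^{-1}(c_{i1},\dots,c_{iL}),\qquad c_{il}=\E\Bigl[\sum_j\kappa^l_j\,\mathbf 1[o(\cdot,i,j)=00]\Bigm|\mathcal F_1\Bigr].
\end{equation}
A strategy $\kappa$ of player 1 satisfies $(q(00|\kappa,\kappa^l))_l=T(\E\sum_i\kappa_iC_i)$. By $\eps$-equivalence, the set of all operators $\E\sum_i\kappa_iC_i$ is within Hausdorff distance $O(\eps)$ of $\mathcal K$. The maximum of $\Tr(M\,\cdot)$ over this set is $\E\max_i\Tr(MC_i)$, because the $C_i$ are $\mathcal F_1$-measurable. Thus (\ref{support}) holds with $O(\eps)$ in place of $\eps$, and Proposition~\ref{convex} gives (\ref{lower}).

For the converse let $m=n=r$. We use the familiar quadratic gain in approximating convex bodies by polytopes (compare \cite{dudley}). Choose a finite set $S\subset\U(r)$ with $O(\delta^{-(r^2-1)})$ elements whose operators $\rho_U$ form a $\delta$-net in the manifold of all $\rho_U$. A linear functional of norm $1$ attains its maximum over this manifold at a critical point, so a nearest point of the net loses only $O(\delta^2)$. By the separation theorem, every point of $\mathcal K$ is within $K\delta^2$ of the convex hull of the net, for a constant $K$.

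Give each player the set $S$ together with the classical strategies. Relate a mixed strategy of the scheme to a mixed strategy of this extension if their mean operators $\rho_U$ are within $K\delta^2$. Formula (\ref{p}) is bilinear in $(\rho_U,\rho_V)$, so this is an $O(\delta^2)$-equivalence. It remains to take $\delta$ proportional to $\sqrt\eps$. For $J_\gamma$ we also close the strategy sets under $U\mapsto\sigma_xU$. This at most doubles their size and makes the extension permissible by (\ref{flip}).
\end{proof}

\subsection{Schemes of the A class}
Let $J|00\rangle=|\xi\rangle\otimes|\eta\rangle$. The condition $p(ab|U^{(a)},V^{(b)})=1$ means that $J|ab\rangle$ equals $U^{(a)}|\xi\rangle\otimes V^{(b)}|\eta\rangle$ up to a phase. So the vectors $U^{(a)}\xi$ and $V^{(b)}\eta$ form orthonormal bases, and
\[
p(ab|U,V)=|\langle U^{(a)}\xi|U\xi\rangle|^2\,|\langle V^{(b)}\eta|V\eta\rangle|^2 .
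\]
Every mixed unitary strategy therefore acts as a classical mixed strategy, and every classical mixed strategy arises in this way. This proves Theorem~\ref{main}(A).

\subsection{Schemes of the B class}
The absence of an equivalent mediated game is the case $\eps=0$ of Theorem~\ref{rate}. For containment we use the identification of $\mathsf{SU}(2)$ with the unit sphere $S^3\subset\R^4$, which also underlies the quaternionic description of EWL games \cite{landsburg}.

\begin{lemma}\label{sphere}
For some $c\in(0,1)$, the function $c\,(x\cdot y)^2$ is playable on $S^3\times S^3$.
\end{lemma}
\begin{proof}
Put $t=x\cdot y$. Split the sphere into finitely many cells so small that on each product of cells either $|t|\ge1/2$ or $|t|\le2/3$. In the first case Lemma~\ref{analytic} applies to $ct^2$ for any $c\in(0,1)$.

In the second case, let the signal $\omega$ be uniform on $S^3$. The players report whether $x\cdot\omega>1/\sqrt2$ and whether $y\cdot\omega>1/\sqrt2$, and the referee declares success if both answers are positive. For $t\le0$ this never happens. Let $t=\sin s>0$, so that the angle between $x$ and $y$ is $\pi/2-s$. The projection of $\omega$ to the plane of $x$ and $y$ is uniform on the unit disc. In polar coordinates, the probability of success is
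\[
g(s)=\frac1\pi\int_{\pi/4-s/2}^{\pi/4}\Bigl(1-\frac1{2\cos^2\phi}\Bigr)d\phi
=\frac1{2\pi}\Bigl(s-1+\tan\Bigl(\frac\pi4-\frac s2\Bigr)\Bigr).
\]
The last expression is analytic for $|s|<\pi/2$, with $g(0)=0$ and $g'(s)=\sin s/(2\pi(1+\sin s))$. So it has a zero of order exactly two at $0$ and is positive elsewhere. Consequently $H(t)=2ct^2/g(\arcsin t)$ is analytic and positive on $[-2/3,2/3]$, and it is less than $1$ there if $c$ is small.

By Lemma~\ref{analytic}, $H(t)$ is playable. Its product with the above probability of success is $2c\max(t,0)^2$. Replacing $y$ by $-y$ gives $2c\max(-t,0)^2$, and the average of the two functions is $ct^2$.
\end{proof}

\begin{proof}[Proof of containment in Theorem~\ref{main}(B)]
Consider the following form, which depends only on $n$. Player 1 chooses $x\in S^3$. Player 2 chooses $2n$ real positive semidefinite $4\times4$ matrices $M_{ab}$ with sum $I$. The outcome $ab$ has probability $x^TM_{ab}x$, which is a function of finite rank.

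Write $M_{ab}=\sum_{j=1}^4\mu_jy_jy_j^T$ with $y_j\in S^3$ and $0\le\mu_j\le1$. Let player 2 use $y_j$ in Lemma~\ref{sphere} with probability $\mu_j/4$, and force failure with the remaining probability. This shows that $\frac c4x^TM_{ab}x$ is playable. By Proposition~\ref{suff}, the form is playable.

Up to a phase, each $U\in\U(2)$ equals $x_0I+i(x_1\sigma_x+x_2\sigma_y+x_3\sigma_z)$ with $x\in S^3$. The amplitudes in (\ref{p}) are linear in $x$. Hence $p(ab|U,V)=x^TM_{ab}(V)x$ for real positive semidefinite matrices $M_{ab}(V)$. Their sum is $I$, because the probabilities add up to $1$ for every $x\in S^3$. So the mediated game just constructed contains every $2\times n$ scheme.
\end{proof}

For the standard schemes, the containing game can be given the block structure used in \cite{fgs}. Let $\Gamma^0=\Gamma$, and let $\Gamma^1,\Gamma^2,\Gamma^3$ be obtained from $\Gamma$ by swapping the rows, the columns, or both.

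\begin{corollary}\label{universal}
There is a fixed finite array of indices $k_{ij}\in\{0,1,2,3\}$, with $k_{00}=0$, such that the block bimatrix $(\Gamma^{k_{ij}})_{i,j}$ is permissible and, played with a public lottery, contains the schemes $J_\gamma$ for all $\gamma$. The strategies $I$ and $i\sigma_x$ are represented by the first two rows and the first two columns.
\end{corollary}
\begin{proof}
Start from the mediated game above with $n=2$. Let player 1 announce the function $j\mapsto o(\omega,i,j)$ instead of the action $i$. The outcome rule then does not depend on $\omega$. Let the players also append to their actions an outcome drawn from $p(\cdot|U,I)$ and $p(\cdot|I,V)$, respectively. Add a new action $0$ to represent $I$. If one player uses it, the outcome is the one appended by the opponent, and if both use it, the outcome is $00$. The resulting rule $o(i,j)\in\mathbb Z_2^2$ still reproduces the scheme and does not depend on $\gamma$.

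Finally, attach one bit to every action, and let $(i,\alpha)$ and $(j,\beta)$ produce the outcome $o(i,j)+(\alpha,\beta)$. Each $2\times2$ block is then one of the $\Gamma^k$. Swapping the rows or columns of $\Gamma$ only flips the bit of one player, so the bimatrix is permissible. Modulo phases, choose one representative $U$ in each pair $\{U,\sigma_xU\}$, with $I$ among the representatives. Play $U$ with bit $0$, and play $\sigma_xU$ with the same action and bit $1$. By (\ref{flip}) all probabilities are correct.
\end{proof}

The failure of equivalence is visible in Nash equilibria. The games used in the next statement give player 2 a constant payoff.

\begin{corollary}\label{nash}
There is $c>0$ with the following property. Let a mediated game with $N$ actions contain the scheme $J_{\pi/2}$, and extend the maps of strategies linearly to mixed strategies. Then there are a bimatrix with payoffs in $\{0,1\}$ and a mixed Nash equilibrium of its EWL game at whose image player 1 can gain at least $cN^{-2/3}$ by deviating.
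\end{corollary}
\begin{proof}
We use the notation from the proof of Theorem~\ref{rate}, with $\kappa^l$ the image of $V_l$. Here $G=I$, the space $\mathcal E$ consists of the real symmetric operators on the real span $\R^4$ of $\mathsf{SU}(2)$, and all elements of $\mathcal K$ have trace $1$. Identify $\R^4$ isometrically with the sum-zero hyperplane of $\R^5$, and let $W_1,\dots,W_{10}$ be the normalized differences of two coordinate vectors. The operators $\rho_l$ form a basis of $\mathcal E$ with sum $\frac52I$. So $I$ is interior to the cone they generate.

Let $h(M)=\E\max_i\Tr(MC_i)$, with $C_i$ from (\ref{Ci}), and let $h_0(M)=\max_{\rho\in\mathcal K}\Tr(M\rho)$. Containment gives $h\ge h_0$. Let player 2 have payoff $0$, and let player 1 receive $1$ either exactly at the outcome $00$ or exactly at the other outcomes. Any lottery $\pi$ over the $V_l$, together with a best reply, is an equilibrium of the EWL game. Let $\delta$ be the largest gain of player 1 at the images of these equilibria. Then
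\[
h(\pm M)\le h_0(\pm M)+\delta\qquad\text{for all }M=\textstyle\sum_l\pi_l\rho_l .
\]
There is a constant $K$ such that, for $M\in\mathcal E$ with $\|M\|\le1$, both $M+KI$ and $KI$ are nonnegative combinations of the $\rho_l$ with bounded coefficients. Since $h$ is sublinear,
\[
h(M)\le h(M+KI)+h(-KI)\le h_0(M)+O(\delta).
\]
Both $h$ and $h_0$ depend only on the projection of $M$ to $\mathcal E$. Hence (\ref{support}) holds with $\eps=O(\delta)$, and Proposition~\ref{convex} with $r=2$ completes the proof.
\end{proof}

\subsection{Schemes of the C class}
We apply Proposition~\ref{obstr} to the bilinear map $B$ from (\ref{p00}), identifying $\C$ with $\R^2$. For $r=2$ this reduces to the inner product on $\C^4$ treated in \cite{gsv}. The case $r\ge3$, which includes maximally entangled qutrits, uses the rank condition.

\medskip
\begin{proof}[Proof of Theorem~\ref{main}(C)]
If $r=2$, let $\mathcal M$ be the manifold of all nonzero complex $2\times2$ matrices. If $r\ge3$, let $\mathcal M=\{sU\colon s>0,\ U\in\U(r)\}$. In both cases every $x\in\mathcal M$, divided by its operator norm, is a corner of a matrix in $\U(m)$ and of a matrix in $\U(n)$. For $r=2$ this follows from the singular value decomposition, since $\mathrm{diag}(1,\cos\theta)$ is a corner of a $3\times3$ rotation and $m\ge3$. Thus, for suitable strategies $U_x$ and $V_y$,
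\[
|B(x,y)|^2=\|x\|^2\|y\|^2\,p(00|U_x,V_y),\qquad x,y\in\mathcal M .
\]
Suppose that every finite extension is contained in some mediated game with $N$ actions. By (\ref{q}), on every finite product set with $\|x\|,\|y\|<2$, the function $|B|^2/(16N^2)$ is a convex combination of products $f(x)g(y)$ with $0\le f,g\le1$.

To reach a contradiction, we verify the assumptions of Proposition~\ref{obstr} in local coordinates at $x_0=P$, $y_0=I$. Here $P$ is the cyclic permutation matrix with $P_{j,j+1}=1$, and indices are taken modulo $r$. Clearly $B(P,I)=0$. As $B$ is bilinear, the matrix in (ii) represents the real bilinear form $\re(\bar\zeta B)$ on the tangent spaces $T_P\mathcal M\times T_I\mathcal M$.

For $r=2$ both tangent spaces are the whole matrix space, of real dimension $8$. The form is nondegenerate, so (i) and (ii) hold.

For $r\ge3$ we have $T_I\mathcal M=\{sI+H\colon s\in\R,\ H^\dagger=-H\}$ and $T_P\mathcal M=(T_I\mathcal M)P$. Let $\mathcal D\subset T_I\mathcal M$ be the subspace of diagonal matrices, which has real dimension $r+1$. Then $B=0$ on $\mathcal DP\times\mathcal D$, since the nonzero entries of the two arguments occupy different positions.

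Because $r\ge3$, the $r$ entries $H_{j,j+1}$ of a skew-Hermitian matrix can be prescribed to be arbitrary complex numbers. So for each nonzero $x\in\mathcal DP$, the map $B(x,\cdot)$ sends $T_I\mathcal M$ onto $\C$. Likewise the entries $(HP)_{jj}=H_{j,j-1}$ are arbitrary. So for each nonzero $y\in\mathcal D$, the map $B(\cdot,y)$ sends $T_P\mathcal M$ onto $\C$. Taking $x=P$ and $y=I$ gives (i). In bases that begin with bases of $\mathcal DP$ and $\mathcal D$, the form $\re(\bar\zeta B)$ has the matrix
\[
\begin{pmatrix}0&E_1\\E_2&*\end{pmatrix},
\]
where $E_1$ has $r+1$ independent rows and $E_2$ has $r+1$ independent columns. Its rank is at least $2r+2\ge8$, which is (ii).
\end{proof}

The classification is collected in Table~\ref{table}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|c|}
\hline
Class & Scheme & Contained & Equivalent & Actions needed for error $\eps$\\
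\hline\hline
A & $r=1$ & yes & yes & at most $n$\\
\hline
B & $r=2$, $m=2$ & yes & no & $\Omega(\eps^{-3/2})$, sharp for $n=2$\\
\hline
C & $r\ge2$, $m\ge3$ & no & no & $\Omega(\eps^{-(r^2-1)/2})$, sharp for $m=n=r$\\
\hline
\end{tabular}
\caption{Relation of $m\times n$ EWL schemes of Schmidt rank $r$, where $2\le m\le n$, to mediated games with finitely many actions.}\label{table}
\end{table}

\section{Conclusions}
We have determined when a two-player EWL scheme with all unitary strategies can be replaced by a classical game with finitely many actions and a correlation device, chosen independently of the payoffs. For $2\times2$ games the answer gives a precise part of the argument to each side of the dispute in \cite{vep,fr20}. One finite classical game reproduces the outcome probabilities of all unitary strategies. However, as soon as the state is entangled, any such game gives some player options that the quantum game does not. When both players have at least three strategies, any amount of entanglement rules out an exact finite reproduction of the probabilities as well.

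The results also support the study of finite permissible extensions in \cite{fs,fgs}. Well chosen extensions of the standard entangled $2\times2$ scheme with $N$ strategies approach the full quantum game at the rate $N^{-2/3}$, and no classical game with $N$ actions has a better rate, whatever device it uses.

We have not optimized the size of the bimatrix in Corollary~\ref{universal}, and we have not determined the sharp exponent in Theorem~\ref{rate} outside the case $m=n=r$. Schemes with more than two players, or with general quantum operations as strategies, are not covered by the present classification.

\end{document}
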